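# Max-margin Representations of a Graph are Learnable from a Random Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency results for learning with orthonormal representations [1] start from an embedding computed on the entire graph. We ask whether the embedding itself can be learnt from a random induced subgraph whose size does not depend on the number of vertices $n$. When non-adjacent vertices are required to have non-positive inner products, we show that it can, with no loss of margin.

This gives a polynomial removal lemma for the vector chromatic number $\chi_v$, which is Schrijver's variant of the Lovász $\vartheta$ function. For every real $k\ge2$, if more than $\varepsilon n^2$ edges must be deleted from a graph to obtain $\chi_v\le k$, then a random subgraph on $\mathrm{poly}(1/\varepsilon)$ vertices is likely to have $\chi_v>k$. To our knowledge, the only earlier bound came from the regularity lemma. The key step is a dimension reduction that preserves the margin exactly. We also obtain polynomial testers for orthogonal rank, sign-rank and margin complexity.

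If a constant factor may be lost in $k$, we determine the sample complexity: it is $\Theta(k^2/\varepsilon)$, with no logarithmic factor. For Lovász's $\vartheta$ itself, we prove an exact result in bounded dimension and an $O(1/s)$ bound on the mean squared orthogonality error from $s$ samples.

## 1 Introduction

Let $G$ be a simple graph on $V=[n]$. An orthonormal representation [2] places $V$ on a unit sphere so that non-adjacent vertices are orthogonal. For any binary labelling, the largest SVM margin available from such a representation is $1/\sqrt{\vartheta(G)}$ [1, 3]. Finding the representation means solving a semidefinite program on all of $G$. Suppose we see only the subgraph induced by $s$ random vertices, and it has a representation of large margin. What follows for $G$, and where should the unseen vertices be placed?

**Notation** We write $|x|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $(a)_+=\max(a,0)$. The complement of $G$ is $\bar G$. Expectations over $u,v$ refer to independent uniform vertices. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Throughout, $\varepsilon,\beta\in(0,1/2]$ and $\delta\in(0,1]$. A graph is *$\varepsilon$-far* from a property if more than $\varepsilon n^2$ edges must be changed to obtain it.

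**Motivation** Shivanna and Bhattacharyya [1] relate labelled sample complexity to $\vartheta(G)$ and propose carrying the analysis over to the inductive setting. Their argument takes the max-margin embedding as given. In the inductive setting it must be estimated, and this is a problem about sampling a semidefinite program.

For ordinary colourings the corresponding problem is well understood. Rödl and Duke [6] proved that a graph far from $k$-colourable has a small subgraph that is not $k$-colourable. Goldreich, Goldwasser and Ron [7] gave a polynomial bound. It was improved in [8], and Blais and Seth [9] obtained $\tilde O(k/\varepsilon)$ using containers; see also [15].

Vector colourings use a continuum of colours in unbounded dimension. Three kinds of earlier result bear on them.

- The property $\chi_v\le k$ is monotone, so it is testable by a theorem of Alon and Shapira [10]. That theorem uses the regularity lemma and gives no polynomial bound.
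- Subsampling theorems [11, 12] control semidefinite values and cut norms approximately. An approximation cannot decide whether $\chi_v\le k$, since a graph can be far from this property while $\chi_v-k$ is arbitrarily small.
- Polynomial removal lemmas for semi-algebraic graphs [13, 14] assume a fixed dimension, on which their exponents may depend.

**Contributions** We prove the following.

1. If constraints can be met with margin $1/t$, then all but an $\varepsilon$ fraction of pairs can be satisfied with the same margin in dimension $\lceil t^2/\varepsilon\rceil$ (Theorem 4.1).
2. Embeddings in dimension $r$, including exact orthonormal representations, can be learnt from $\mathrm{poly}(r/\varepsilon)$ vertices (Theorem 5.1).
3. Consequently, max-margin embeddings under inequality constraints can be learnt with no dimension assumption and no loss of margin (Theorem 6.1). This is the main result, and it gives the removal lemma (Corollary 6.2).
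4. With a constant-factor loss, $\Theta(k^2/\varepsilon)$ vertices are necessary and sufficient (Theorem 7.3). Thus vector colourability needs a higher power of $k$ than colourability does.

The proofs do not use the generalization bounds of [1].

## 2 Preliminaries

**Instances:** An *instance* $\mathcal I$ on $V$ assigns to each pair a set
$$I_{uv}=I_{vu}\in\big\{\mathbb R,\ (-\infty,-1],\ [1,\infty),\ \{-1\}\big\},\qquad I_{vv}=\mathbb R .$$
It is a *margin instance* if the set $\{-1\}$ is never used. An embedding $x=(x_v)_{v\in V}$ in a Euclidean space has *cost* $\max_v|x_v|^2$ and *error*
$$er[x]=\Pr_{u,v}\big[\langle x_u,x_v\rangle\notin I_{uv}\big].$$
Let $er_{t,r}(\mathcal I)$ be the least error of an embedding in $\mathbb R^r$ of cost at most $t$. Let $er_t(\mathcal I)$ be the least such error over all dimensions. We call $\mathcal I$ *$t$-feasible* if $er_t(\mathcal I)=0$.

**Orthonormal Representation:** Let $\mathcal I_=(G)$ put $\{-1\}$ on the non-edges of $G$ and $\mathbb R$ elsewhere. Its constraints say that the unit vectors $(1,x_v)/\sqrt{1+|x_v|^2}$ form an orthonormal representation. Taking the first coordinate vector as the handle in Lovász's definition [2], we see that $\mathcal I_=(G)$ is $t$-feasible exactly when $\vartheta(G)\le t+1$. Taking a generic handle, we see that $er_{\infty,r}=0$ exactly when $G$ has an orthonormal representation in $\mathbb R^{r+1}$. The least dimension of such a representation is the *orthogonal rank* of $\bar G$.

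**Vector Colouring:** Let $\mathcal I_\le(G)$ use $(-\infty,-1]$ in place of $\{-1\}$. This margin instance is $t$-feasible exactly when $\chi_v(\bar G)\le t+1$ [5]. The number $\chi_v(\bar G)$ is Schrijver's function $\vartheta'(G)\le\vartheta(G)$ [4].

**Sign Matrices:** A partial sign matrix gives a bipartite margin instance on its rows and columns. The least feasible $t$ is its margin complexity. The least $r$ with $er_{\infty,r}=0$ is its sign-rank [23].

## 3 Statistical Consistency of Graph Embeddings

Draw $S=(v_1,\dots,v_s)$ independently and uniformly from $V$. The *sample instance* $\mathcal I_S$ on $[s]$ has constraints $I_{v_iv_j}$. Repeated vertices do not affect its feasibility.

**Definition 1.** A *learner* receives $\mathcal I_S$ and returns a randomized rule. The rule places any vertex $v$ using only the constraints between $v$ and $S$. The learner is *consistent at cost $t$* on a class of instances if its embedding always has cost at most $t$ and, for every $\varepsilon$,
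$$\sup_{\mathcal I}\ \Pr_S\Big[\mathbb E\,er[x]>er_t(\mathcal I)+\varepsilon\Big]\to0\qquad\text{as }s\to\infty .$$
The inner expectation is over the randomness of the rule.

Convergence must be uniform in $n$, and the learner is allowed only the same cost as the benchmark.

## 4 Graph Complexity Measures

Cost and dimension both measure the complexity of an embedding. Random projection bounds the dimension in terms of the cost, but distorts the margin. Extreme-point arguments [16] preserve the margin, but give dimension of order $n$ on dense instances. Giving up a few constraints removes both drawbacks.

**Theorem 4.1.** For every margin instance, every $t>0$ and every integer $r\ge1$,
$$er_t(\mathcal I)\le er_{t,r}(\mathcal I)\le er_t(\mathcal I)+\frac{t^2}{r}.\qquad\text{(Suppl.)}$$

**Discussion** In the $\nu$-SVM [17], a cap on the dual variables bounds the number of margin errors. We make each vertex pay for errors out of its own norm budget. The payments are arranged so that the cap survives diagonal rescaling of the dual matrix. It then bounds the rank as well as the number of errors. For vector colourings, the rescaled dual is an edge-weighted form of the LS labelling used in [1].

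## 5 Generalization Error Bound

Fix $t$, $r$, and integers $T$ and $m$. A *landmark rule* specifies vertices $w_{aj}\in V$ and vectors $y_{aj}\in\mathbb R^r$ for $a\in[T]$ and $j\in[m]$. Given a vertex $v$ with tag $a$, it returns a point $x$ with $|x|^2\le t$ that minimizes
$$\#\{j:\langle x,y_{aj}\rangle\notin I_{vw_{aj}}\}. \tag{1}$$
Ties are broken in a fixed way, described in the proof.

**Algorithm 1**

---

**Input:** $\mathcal I_S$, $t$, $r$, $\varepsilon$.

Set $T=\lceil C/\varepsilon\rceil$ and $m=\lceil Cr/\varepsilon^2\rceil$. Split $[s]$ into $T$ blocks whose sizes differ by at most one, and tag each index by its block.

Among landmark rules with landmarks in $S$, choose one with least error on $\mathcal I_S$.

**Return:** this rule, applied to each $v\in V$ with an independent uniform tag.

---

**Theorem 5.1.** Let $\mathcal I$ be any instance, $t\in(0,\infty]$, $r\ge1$, and
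$$s\ge C\big(r^3\varepsilon^{-5}\log(r/\varepsilon)+\varepsilon^{-2}\log(1/\beta)\big).$$
With probability at least $1-\beta$, we have $|er_{t,r}(\mathcal I_S)-er_{t,r}(\mathcal I)|\le\varepsilon$, and Algorithm 1 has expected error at most $er_{t,r}(\mathcal I)+\varepsilon$. (Suppl.)

The proof combines the block-by-block replacement argument of [7] with a count of sign patterns, as used for low-rank matrices in [24]. No vector is rounded to a net, so equality constraints are allowed.

## 6 Consistency of Max-margin Representations

**Theorem 6.1.** Let $\mathcal I$ be a margin instance, $t\ge1$, and
$$s\ge C\big(t^6\varepsilon^{-8}\log(t/\varepsilon)+\varepsilon^{-2}\log(1/\beta)\big).$$
Run Algorithm 1 with $r=\lceil2t^2/\varepsilon\rceil$ and accuracy $\varepsilon/2$. With probability at least $1-\beta$,
$$|er_t(\mathcal I_S)-er_t(\mathcal I)|\le\varepsilon\qquad\text{and}\qquad\mathbb E\,er[x]\le er_t(\mathcal I)+\varepsilon .$$
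In particular, margin instances have a consistent learner at every cost $t\ge 1$.

*Proof.* By Theorem 4.1, the difference $er_{t,r}-er_t$ lies in $[0,\varepsilon/2]$ for both $\mathcal I$ and $\mathcal I_S$. Apply Theorem 5.1 with accuracy $\varepsilon/2$. $\square$

**Corollary 6.2** (Polynomial Removal Lemma). Let $H$ be a graph.

(a) If $H$ is $\varepsilon$-far from $\chi_v\le k$, where $k\ge2$ is real, then a sample of
$$O\big(k^6\varepsilon^{-8}\log(1/\varepsilon)\big)\le O\big(\varepsilon^{-14}\log(1/\varepsilon)\big)$$
vertices induces a subgraph with $\chi_v>k$, with probability at least $0.99$.

(b) The same holds for orthogonal rank at most an integer $k\ge2$, with $O(k^3\varepsilon^{-5}\log(1/\varepsilon))$ vertices.

*Proof.* Colouring at random with $\lfloor k\rfloor$ colours shows that $H$ can be $\varepsilon$-far only if $k\le1/\varepsilon$. In (a), $er_{k-1}(\mathcal I_\le(\bar H))>2\varepsilon$, so Theorem 6.1 makes the sample error positive. For (b), apply Theorem 5.1 to $\mathcal I_=(\bar H)$ with $t=\infty$ and $r=k-1$. $\square$

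Both properties pass to subgraphs, so these are testers with one-sided error. The two theorems also estimate the distance to each property. Applied to square partial sign matrices, they give testers and distance estimators for margin complexity at most $t$ and for sign-rank at most $r$. These use $\mathrm{poly}(t/\varepsilon)$ and $\mathrm{poly}(r/\varepsilon)$ rows and columns, respectively.

## 7 Optimal Sample Complexity

We now let the cost grow by a factor $1+\delta$. Define the squared loss
$$sq_t(\mathcal I)=\min_{\max_v|x_v|^2\le t}\ \mathbb E_{u,v}\,\mathrm{dist}\big(\langle x_u,x_v\rangle,I_{uv}\big)^2 .$$

**Theorem 7.1.** Let $\mathcal I$ be any instance and $t\ge1$. If $\mathcal I_S$ is $t$-feasible with probability greater than $\beta$, then
$$sq_{(1+\delta)t}(\mathcal I)\le\frac{C\,t^2\log(1/\beta)}{\delta^5s}.\qquad\text{(Suppl.)}$$

This applies to Lovász's function with no restriction on dimension.

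**Corollary 7.2.** Suppose $k\ge2$ and $\vartheta(G[S])\le k$ with probability greater than $\beta$. Then there are unit vectors $h$ and $(z_v)_{v\in V}$ with $\langle h,z_v\rangle^2\ge\frac1{(1+\delta)k}$ for all $v$, and
$$\frac1{n^2}\sum_{uv\in E(\bar G)}\langle z_u,z_v\rangle^2\le\frac{C\log(1/\beta)}{\delta^5s}.$$

*Proof.* Apply Theorem 7.1 to $\mathcal I_=(G)$ with $t=k-1$. Give each vertex a private coordinate so that $|x_v|^2=(1+\delta)t$, and normalize $(1,x_v)$. $\square$

**Theorem 7.3** (Sample Complexity).

(a) Let $t\ge1$. If a margin instance has $er_{(1+\delta)t}>\varepsilon$ and $s\ge C\delta^{-7}t^2\varepsilon^{-1}\log(1/\beta)$, then $\mathcal I_S$ is $t$-feasible with probability at most $\beta$.

(b) For $C\le t\le c/\varepsilon$, there are arbitrarily large graphs $G$ with $er_{2t}(\mathcal I_\le(G))>\varepsilon$ whose samples of size at most $ct^2/\varepsilon$ are $t$-feasible with probability at least $0.9$. (Suppl.)

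Since $er_t(\mathcal I_\le(G))\le1/t$ for every graph, the upper limit on $t$ in (b) is best possible up to a constant.

## 8 Conclusion

Under inequality constraints, a max-margin embedding can be learnt at its exact margin from a subgraph of polynomial size. When a constant factor may be lost, the optimal sample size is $\Theta(k^2/\varepsilon)$.

We have not proved a polynomial removal lemma for $\vartheta$ with both exact orthogonality and unrestricted dimension. Equality constraints give dual variables of both signs, and inequality (3) below then fails. We also do not claim that the exponents in Theorem 6.1 are optimal, or that Algorithm 1 is computationally efficient.

---

# Supplementary Material

## A Preliminaries

We use the Hoeffding, Chernoff and bounded differences inequalities, symmetrization, and the following published facts.

- **Sign patterns** [18]. Any $N$ real polynomials of degree at most $d$ in $p$ variables realize at most $(CdN)^p$ sign vectors in $\{-,0,+\}^N$.
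- **Uniform convergence** [20]. For a class of VC dimension $O(r)$, the expected supremum deviation of empirical frequencies on $m$ independent samples is $O(\sqrt{r/m})$.
- **Contraction** [19, Theorem 4.12]. Let $\epsilon_i$ be independent signs, and let the functions $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. For $p\ge1$, the $L^p$ norm of $\sup_f|\sum_i\epsilon_i\phi_i(f_i)|$ is at most twice that of $\sup_f|\sum_i\epsilon_if_i|$.
- **Random signs** [26]. A symmetric $N\times N$ random sign matrix with zero diagonal has operator norm at most $3\sqrt N$ with probability $1-o(1)$. Its expected norm is $O(\sqrt N)$. By Jensen's inequality, the latter bound persists if prescribed entries are set to zero.

**Lemma A.1.** Let $\psi$ map $V$ into a Euclidean space, and let $v_1,\dots,v_m$ be independent and uniform. Put
$$Z(\psi)=\sup_{\|L\|_F\le1}\Big(\frac1m\sum_i|L\psi(v_i)|-\mathbb E_v|L\psi(v)|\Big),$$
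where $L$ ranges over linear maps into Euclidean spaces. Then $\mathbb E Z(\psi)^2\le C\,\mathbb E|\psi|^2/m$.

*Proof.* Let $Z_1\ge0$ be the same supremum over maps into $\mathbb R$. For a standard Gaussian vector $g$,
$$|L\psi|=\sqrt{\pi/2}\ \mathbb E_g|\langle L^\top g,\psi\rangle|,\qquad\mathbb E_g|L^\top g|\le1 .$$
Hence $0\le Z(\psi)\le\sqrt{\pi/2}\,Z_1$. Symmetrization and contraction give
$$\mathbb E Z_1^2\le16\,\mathbb E\Big|\frac1m\sum_i\epsilon_i\psi(v_i)\Big|^2=\frac{16\,\mathbb E|\psi|^2}{m}.\qquad\square$$

## B Proofs

### Section 4

**Proof of Theorem 4.1.** Only the second inequality needs proof. Let $X^*$ be the Gram matrix of an embedding attaining $er_t$, and discard the constraints it violates. Let $\mathcal P$ be the set of ordered pairs that remain constrained. Write their constraints as $\sigma_{uv}X_{uv}\ge1$, with $\sigma_{uv}=\pm1$. Put $\gamma=r/(tn)$.

*Step 1: A soft-margin program.* Consider variables $X\succeq0$ and $\xi_{uv}\ge0$ for $(u,v)\in\mathcal P$, subject to
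$$\sigma_{uv}X_{uv}+2\sqrt{\xi_{uv}\xi_{vu}}\ge1 .$$
This set is closed and convex. Define
$$c_u=X_{uu}+2\gamma\sum_{v:(u,v)\in\mathcal P}\xi_{uv}.$$
For $p>0$, minimize $\sum_ue^{pc_u}$. The sublevel sets are compact, so a minimizer $(X,\xi)$ exists. Comparing it with $(X^*,0)$ gives
$$X_{uu}\le c_u\le t+\frac{\log n}{p}. \tag{2}$$

*Step 2: The dual matrix.* Let $D_u=e^{pc_u}>0$ at the minimizer, and let $D=\mathrm{diag}(D_u)$. By first-order optimality, $(X,\xi)$ also minimizes $\sum_uD_uc_u$ with these weights held fixed.

For $h\ge0$, the least value of $D_u\xi_{uv}+D_v\xi_{vu}$ subject to $2\sqrt{\xi_{uv}\xi_{vu}}\ge h$ is $h\sqrt{D_uD_v}$. Therefore $X$ minimizes
$$F(X)=\sum_uD_uX_{uu}+\gamma\sum_{(u,v)\in\mathcal P}\sqrt{D_uD_v}\,(1-\sigma_{uv}X_{uv})_+$$
over the positive semidefinite cone.

The function $F$ is finite and convex, so it has a subgradient $M$ at $X$ with $M\succeq0$ and $MX=0$. Every subgradient has the form
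$$M=D^{1/2}KD^{1/2},\qquad K=I-\sigma\circ W .$$
Here $W$ is symmetric and supported on $\mathcal P$, with $0\le W_{uv}\le\gamma$, and $W_{uv}=\gamma$ whenever $\sigma_{uv}X_{uv}<1$.

*Step 3: Errors and rank.* Both $K$ and $X^*$ are positive semidefinite, so $\mathrm{tr}(KX^*)\ge0$. Thus
$$\sum_{u,v}W_{uv}\le\sum_{(u,v)\in\mathcal P}W_{uv}\sigma_{uv}X^*_{uv}\le\mathrm{tr}\,X^*\le tn. \tag{3}$$
It follows that $X$ violates at most $tn/\gamma=t^2n^2/r$ pairs of $\mathcal P$.

Also, $KD^{1/2}X=0$. So the rank of $X$ is at most the multiplicity of the eigenvalue $1$ of $\sigma\circ W$. By (3),
$$\mathrm{rank}\,X\le\|W\|_F^2\le\gamma tn=r .$$

*Step 4: The limit.* Let $p\to\infty$ along a sequence on which $X$ converges. By (2), the limit has diagonal at most $t$. It is positive semidefinite and has rank at most $r$. Any pair it violates is violated by all sufficiently late terms, so it violates at most $t^2n^2/r$ pairs of $\mathcal P$. Restoring the discarded constraints completes the proof. $\square$

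### Section 5

**Proof of Theorem 5.1.** We prove the claims with $O(\varepsilon)$ in place of $\varepsilon$. Rescaling $\varepsilon$ then gives the stated form.

*Step 1: A finite list of candidates.* Fix a tag $a$. Let $J\subseteq[m]$ have size at most $r$, and let $e\in\{\pm1\}^J$. Let $Y$ be the matrix with columns $y_{aj}$, $j\in J$. For $\kappa=(a,J,e)$, put
$$\Delta_\kappa=\det(Y^\top Y),\qquad x_\kappa=Y(Y^\top Y)^{-1}e\quad\text{if }\Delta_\kappa>0 .$$
For empty $J$, put $\Delta_\kappa=1$ and $x_\kappa=0$. There are at most $q=T(2m+1)^r$ indices $\kappa$.

Some $x_\kappa$ with tag $a$ minimizes (1) over the ball. To see this, take any minimizer and consider the polyhedron defined by the landmark constraints it satisfies. The point of least norm in this polyhedron lies in the ball and is also a minimizer. It belongs to the span of the active constraint normals. Choosing a basis among those normals expresses it as some $x_\kappa$.

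The rule breaks ties by returning the first minimizing candidate in a fixed order.

*Step 2: Counting rules.* Consider the following polynomials in the $Tmr$ coordinates of the vectors $y_{aj}$:
$$\Delta_\kappa,\qquad\Delta_\kappa^2\big(|x_\kappa|^2-t\big),\qquad\Delta_\kappa\big(\langle x_\kappa,y_{aj}\rangle\pm1\big),\qquad\Delta_\kappa\Delta_{\kappa'}\big(\langle x_\kappa,x_{\kappa'}\rangle\pm1\big).$$
Here $a$ is the tag of $\kappa$, and the second family is omitted if $t=\infty$. There are $O(q^2m)$ polynomials, each of degree at most $4r$. The logarithm of the number of their sign patterns is therefore at most
$$C\,Tmr\log(rq^2m)\le Cr^3\varepsilon^{-3}\log(r/\varepsilon). \tag{4}$$

The sign pattern and the landmark vertices determine which candidate each tagged vertex receives. They also determine whether any two tagged vertices violate their constraint.

*Step 3: Uniform convergence.* Fix a sign pattern and the sample indices of the landmarks. There are at most $s^{Tm}$ choices of indices. Condition on the vertices at those indices.

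The rule's error on $\mathcal I_S$ is now a function of the remaining independent vertices. Changing one of them changes the error by at most $2/s$. Its mean is within $O(Tm/s)=O(\varepsilon)$ of the rule's error on two independent uniform tagged vertices. Since $I_{vv}=\mathbb R$, the latter is exactly the rule's expected error on $V$.

By bounded differences, the sample error deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2s/2}$. Take a union bound, using (4) and the assumed sample size. With probability at least $1-\beta/2$, every landmark rule has sample error within $O(\varepsilon)$ of its expected error on $V$.

*Step 4: Some rule fits the sample.* Start with an embedding $(x_i)_{i\le s}$ attaining $er_{t,r}(\mathcal I_S)$, and process the blocks in order. At block $a$, let $O_a$ be the set of indices outside it. Draw $m$ independent uniform landmarks from $O_a$, and take their current vectors as the $y_{aj}$.

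For each $i$ in block $a$, consider the sets
$$\{j\in O_a:\langle x,x_j\rangle\notin I_{v_iv_j}\},\qquad x\in\mathbb R^r .$$
Membership of each $j$ depends only on the position of $x$ relative to two hyperplanes. So this class has VC dimension $O(r)$, and its expected supremum deviation on the landmarks is at most $\varepsilon$. Fix landmarks for which this deviation, averaged over $i$ in the block, is at most $\varepsilon$.

Replace every vector in block $a$ by the output of the rule. The old vector was an available choice in (1). Hence the number of violated ordered pairs joining different blocks rises by at most $4\varepsilon s$ times the size of the block.

After all $T$ steps, the embedding is that of a single landmark rule. Pairs inside blocks make up an $O(1/T)$ fraction of all pairs. The rule therefore has sample error at most $er_{t,r}(\mathcal I_S)+O(\varepsilon)$.

*Step 5: Conclusion.* By Steps 3 and 4, the output of Algorithm 1 satisfies
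$$er_{t,r}(\mathcal I)\le\mathbb E\,er[x]\le er_{t,r}(\mathcal I_S)+O(\varepsilon).$$
Now restrict a fixed optimal embedding of $V$ to the sample. Bounded differences gives $er_{t,r}(\mathcal I_S)\le er_{t,r}(\mathcal I)+\varepsilon$ with probability at least $1-\beta/2$. $\square$

### Section 7

Let $A:V\times V\to\mathbb R$ be symmetric, and write $\|A\|=(\mathbb E A^2)^{1/2}$. Define
$$\mathrm{val}(A)=\max_{|x_u|\le1}\mathbb E_{u,v}A(u,v)\langle x_u,x_v\rangle,$$
$$\mathrm{val}_m(A)=\max_{|x_i|\le1}\frac1{m(m-1)}\sum_{i\ne j}A(v_i,v_j)\langle x_i,x_j\rangle .$$
Both are non-negative.

The next lemma combines a leading factor close to one with an error term free of logarithms. Its proof uses decoupling as in [12] and a spectral splitting as in [25].

**Lemma B.1.** For even $m\ge2$,
$$\mathbb E\,\mathrm{val}_m(A)\le(1+\delta)\,\mathrm{val}(A)+C\delta^{-2}\|A\|/\sqrt m .$$

*Proof.* We prove the bound with $1+3\delta$, which suffices. Assume $A\ne0$, and put $\nu=\|A\|/\sqrt m$.

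By semidefinite duality, there is a function $d\ge0$ with $\mathbb E d=\mathrm{val}(A)$ and
$$\mathbb E A(u,v)f(u)f(v)\le\mathbb E\,df^2\qquad\text{for all }f .$$
Set
$$a(u)=\big(\mathbb E_vA(u,v)^2\big)^{1/2},\qquad D=d+\frac a{\sqrt m}+\nu,\qquad B(u,v)=\frac{A(u,v)}{\sqrt{D(u)D(v)}} .$$
Then $B\preceq I$ as an operator on $L^2(V)$ with the uniform measure. Moreover,
$$\tau:=\mathbb E D\le\mathrm{val}(A)+2\nu,\qquad Q:=\mathbb E\,D(u)B(u,v)^2=\mathbb E\frac{a^2}{D}\le m\nu .$$

Write $B=B_++B_0-B_-$, splitting the spectrum into $(\delta,1]$, $[-\delta,\delta]$ and $(-\infty,-\delta)$. The spectral expansion gives
$$\mathbb E\,D(u)B_\pm(u,u)\le Q/\delta,\qquad\mathbb E\,D(u)B_0(u,v)^2\le Q. \tag{5}$$
Put $z_i=\sqrt{D(v_i)}\,x_i$. We bound separately the three contributions to $\sum_{i\ne j}B(v_i,v_j)\langle z_i,z_j\rangle$.

*The negative part.* Since $B_-\succeq0$, its contribution is at most $\sum_iD(v_i)B_-(v_i,v_i)$. After division by $m(m-1)$, the expectation is at most $2\nu/\delta$.

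*The positive part.* Let $(\lambda_l,\phi_l)$ be the orthonormal eigenpairs of $B$ with $\lambda_l>\delta$. Put $\psi(u)=\sqrt{D(u)}\,(\sqrt{\lambda_l}\,\phi_l(u))_l$. The contribution is at most
$$\Big\|\sum_i\psi(v_i)x_i^\top\Big\|_F^2\le\Big(\sup_{\|L\|_F\le1}\sum_i|L\psi(v_i)|\Big)^2 .$$
As $\lambda_l\le1$, Cauchy–Schwarz gives $\mathbb E|L\psi|\le\sqrt\tau$. So this expression is at most $m^2(\sqrt\tau+Z(\psi))^2$.

Lemma A.1 and (5) give $\mathbb E Z(\psi)^2\le C\nu/\delta$. Also $\tau\le3\|A\|$, so $\tau/m\le3\nu$. The expected normalized contribution is thus at most $(1+\delta)\tau+C\delta^{-2}\nu$.

*The middle part.* Let $\ell=m/2$, and average over all splits of $[m]$ into equal halves. By exchangeability, the expected normalized contribution is at most
$$\mathbb E\sup_x\frac1\ell\sum_{i\le\ell}\sqrt{D(v_i)}\,|h(v_i)|,\qquad\text{where }h(u)=\frac1\ell\sum_{j>\ell}B_0(u,v_j)z_j .$$

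Condition on the second half. We have $\sqrt D\,h=L\psi_1$, where
$$\psi_1(u)=\sqrt{D(u)/\ell}\ \big(B_0(u,v_j)\big)_{j>\ell}$$
and $L$ has columns $z_j/\sqrt\ell$. Here $\|L\|_F^2\le\frac1\ell\sum_{j>\ell}D(v_j)$, which has mean $\tau$. By Lemma A.1, (5) and Cauchy–Schwarz, replacing the average over $i$ by $\mathbb E_u$ costs at most $C\sqrt{\tau\nu}$ in expectation.

What remains is $\mathbb E_u\sqrt D\,|h|\le\sqrt\tau\,\|h\|_{L^2}$. Put $\psi_2(v)=\sqrt{D(v)}\,B_0(\cdot,v)\in L^2(V)$. Then
$$\|h\|_{L^2}\le\sup_{\|L\|_F\le1}\frac1\ell\sum_{j>\ell}|L\psi_2(v_j)|\le\delta\sqrt\tau+Z(\psi_2),$$
because $B_0$ has operator norm at most $\delta$. Again $\mathbb E Z(\psi_2)\le C\sqrt\nu$. The middle part therefore contributes at most
$$\delta\tau+C\sqrt{\tau\nu}\le2\delta\tau+C\nu/\delta .$$
Adding the three bounds proves the lemma. $\square$

**Proof of Theorem 7.1.** Put $t'=(1+\delta)t$, and suppose the claimed bound fails. Let $X$ be a Gram matrix attaining $sq_{t'}$. Let $b_{uv}$ be the point of $I_{uv}$ nearest to $X_{uv}$, and put $A=b-X$. Then $\|A\|^2=sq_{t'}$, and $|b|=1$ wherever $A\ne0$.

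First-order optimality gives $t'\,\mathrm{val}(A)=\mathbb E[AX]$, with products taken entrywise. Hence
$$\mu:=\mathbb E[Ab]=t'\,\mathrm{val}(A)+\|A\|^2 .$$

Take $\lceil16\delta^{-1}\log(1/\beta)\rceil$ disjoint groups from the sample, of the largest possible common even size $m$. The zero embedding shows that $sq_{t'}\le1$. Our supposition therefore implies $m\ge2$ and
$$\|A\|^2\ge C_1\delta^{-4}t^2/m, \tag{6}$$
where $C_1$ can be made as large as we wish.

For one group, let $U$ be the average of $(Ab)(v_i,v_j)$ over $i\ne j$. Every $y\in I_{uv}$ satisfies $A_{uv}(y-b_{uv})\ge0$. So if the group is $t$-feasible, then $U\le t\,\mathrm{val}_m(A)$.

Lemma B.1 with $\delta/2$, together with (6), gives
$$\mathbb E\big[t\,\mathrm{val}_m(A)\big]\le(1-\delta/4)\,t'\,\mathrm{val}(A)+\|A\|^2/2\le(1-\delta/4)\mu .$$
By Markov's inequality, $t\,\mathrm{val}_m(A)<(1-\delta/8)\mu$ with probability at least $\delta/8$.

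The U-statistic $U$ has mean $\mu\ge\|A\|^2$ and variance at most $2\|A\|^2/m$. By Chebyshev's inequality and (6), $U<(1-\delta/8)\mu$ with probability at most $\delta/16$.

Each group is thus infeasible with probability at least $\delta/16$. The groups are independent, so the whole sample is $t$-feasible with probability at most $\beta$. This is a contradiction. $\square$

**Proof of Theorem 7.3(a).** Put $\eta=\delta/3$, so that $(1+\eta)^2\le1+\delta$. In a margin instance, multiplying the Gram matrix by $1+\eta$ repairs every violation of size at most $\eta/2$. By Markov's inequality,
$$er_{(1+\delta)t}\le4\eta^{-2}\,sq_{(1+\eta)t}.$$
Now apply Theorem 7.1 with $\eta$ in place of $\delta$. $\square$

For the lower bound we need a graph whose low-cost vector colourings cannot also satisfy most of its non-edges. A related estimate for matrices supported on a random graph appears in [22]. We give a direct proof of the form needed here.

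**Lemma B.2.** There is an absolute constant $\alpha>0$ with the following property. For all sufficiently large $t$, there is a graph $H_0$ on $N=\lfloor t^2/144\rfloor$ vertices such that:

(i) Some $X_0\succeq0$ has diagonal at most $t/2$, entries $-2$ on edges, and entries $2$ on non-edges.

(ii) Every $X\succeq0$ with diagonal at most $2t$ either has $X_{ij}>-1$ on more than $\alpha N^2/t$ edges, or has $X_{ij}>-1/2$ on at least $\alpha N^2$ non-edges.

All counts refer to ordered pairs of distinct vertices.

*Proof.* Take $H_0\sim G(N,1/2)$. Let $\Sigma$ have entries $-1$ on edges, $1$ on non-edges and $0$ on the diagonal. With probability $1-o(1)$, the matrix $X_0=2\Sigma+6\sqrt N I$ proves (i).

Let $\lambda_0$ be a large absolute power of two. For each power of two $\lambda\in[\lambda_0,2t]$, put $b=\lceil C(t/\lambda)^2\log\lambda\rceil$. An assignment of $b$-bit strings to the vertices *flags* a pair if the two strings agree in at least a fraction $\frac12+\frac\lambda{4\pi t}$ of positions. There are at most $2^{bN}$ possible flagged sets.

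For a fixed flagged set $F$, let $e(F)$ count the pairs in $F$ that are edges. Then $\mathbb E\,2^{-e(F)/2}=(3/4)^{|F|/2}$. Markov's inequality and a union bound show that, with probability $1-o(1)$,
$$|F|\le3\big(e(F)+4bN\big) \tag{7}$$
for all $\lambda$ and all flagged sets. Fix an $H_0$ satisfying (i) and (7).

Suppose $X$ fails the first alternative in (ii). Raise its diagonal to $2t$, and assign strings to its Gram vectors using $b$ random hyperplanes. A given bit agrees on $i,j$ with probability $\frac12+\frac1\pi\arcsin(X_{ij}/2t)$.

Call a pair *misclassified* if it is unflagged with $X_{ij}\ge\lambda$, or flagged with $X_{ij}\le0$. By Hoeffding's inequality, each pair is misclassified with probability at most $\lambda^{-2}$. Choose an outcome with at most $\lambda^{-2}N^2$ misclassified pairs. Then $e(F)\le(\alpha/t+\lambda^{-2})N^2$, and (7) gives
$$\#\{i\ne j:X_{ij}\ge\lambda\}\le\big(3\alpha/t+C\lambda^{-2}\log\lambda\big)N^2 .$$

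Multiply by $2\lambda$ and sum over $\lambda$. The off-diagonal entries that are at least $\lambda_0$ have total at most
$$\big(24\alpha+C\lambda_0^{-1}\log\lambda_0\big)N^2\le N^2/8,$$
provided $\lambda_0$ is large and $\alpha=\min\{1/400,\ 1/(16\lambda_0)\}$.

Let $g$ count the off-diagonal entries greater than $-1/2$. Since $X\succeq0$,
$$0\le\sum_{i,j}X_{ij}\le2tN+\frac{N^2}8+\lambda_0g-\frac{N^2-N-g}2 .$$
For large $t$, this forces $g\ge N^2/(8\lambda_0)\ge2\alpha N^2$. At most $\alpha N^2/t$ of these pairs are edges, so the second alternative holds. $\square$

**Proof of Theorem 7.3(b).** Put $\rho=4\varepsilon/\alpha$. For small $c$, we have $\rho t\le1$.

Replace each vertex of $H_0$ by a class of $n/N$ vertices, where $n$ is a sufficiently large multiple of $N$. Join adjacent classes completely, and call these edges *core edges*. Between distinct non-adjacent classes, insert each edge independently with probability $\rho$, and call these *noise edges*. Let $H$ be the resulting graph, and let $G=\bar H$.

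*The whole instance has large error.* Let $\phi(x)=\min\{1,2(x+1)_+\}$. For a Gram matrix $X$ of cost at most $2t$, let $a(X)$ count the violated ordered core edges. Let $b(X)$ be the sum of $\phi(X_{uv})$ over ordered pairs in distinct non-adjacent classes.

Apply Lemma B.2(ii) to one random representative from each class, and average. This gives
$$t\,a(X)+b(X)\ge\alpha n^2 .$$

For a symmetric matrix $E$, we have $|\mathrm{tr}(EX)|\le2tn\|E\|_{\rm op}$. Symmetrization and contraction, applied to $\phi-\phi(0)$, therefore give
$$\mathbb E\sup_X\Big|\sum_{\text{noise edges }(u,v)}\phi(X_{uv})-\rho\,b(X)\Big|\le Ctn^{3/2}.$$
For large $n$, this supremum is at most $\varepsilon n^2$ with probability at least $0.9$. Since $\phi(x)\le\mathbb 1[x>-1]$, on this event every $X$ violates at least
$$a(X)+\rho\,b(X)-\varepsilon n^2\ge\rho\alpha n^2-\varepsilon n^2=3\varepsilon n^2$$
ordered edges.

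*The sample is feasible.* It suffices to take $s=\lfloor ct^2/\varepsilon\rfloor$. Then $s\rho\le c't^2$, where $c'=4c/\alpha$ is as small as we wish. For large $n$, the sampled vertices are distinct with probability at least $0.99$. Their noise graph can then be coupled as a subgraph of $G(s,\rho)$.

Put $\Delta=t^2/256$ and $\kappa=es\rho/\Delta$. The probability that some $j$ vertices span at least $j\Delta/2$ noise edges is at most
$$\sum_{j=1}^s\Big[\frac{es}j\Big(\frac{\kappa j}s\Big)^{\Delta/2}\Big]^j\le\sum_{j\ge1}(e\kappa)^j\le0.01 .$$
Outside this event, the noise graph has an orientation with out-degrees at most $\Delta$.

Put $y=\rho t\le1$. The probability that some pair has more than $t/64$ common noise neighbours is at most
$$s^2\big(64es\rho^2/t\big)^{t/64}\le t^6y^{-2}(64ec'y)^{t/64}\le t^62^{-t/64}\le0.01$$
for large $t$.

When none of these bad events occurs, use the following vectors, a construction of the kind in [21]. With $\theta^2=t/4$ and standard basis vectors $e_i$, put
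$$z_i=\theta e_i-\frac4\theta\sum_{j:\,i\to j}e_j .$$
Then $|z_i|^2\le t/4+64\Delta/t=t/2$. For $i\ne j$ we have $\langle z_i,z_j\rangle\le1$, and on noise edges we have $\langle z_i,z_j\rangle\le-3$.

Concatenate $z_i$ with the Gram vector of its class from $X_0$. The cost is at most $t$. Core edges have inner product at most $-2+1=-1$, and noise edges at most $2-3=-1$. So the sample is $t$-feasible.

The failure probability over $H$ and $S$ together is at most $0.03$. By Markov's inequality, with probability at least $0.7$ over $H$, the sample fails with probability at most $0.1$. Some $H$ has both this property and the error bound above. $\square$
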